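# Domain Adaptation and Forgetting: How Fast Minibatch Alignment Creates Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain matching methods adapt a classifier to unlabeled target data by aligning marginal distributions. Koç et al. (2025) bounded the resulting target risk by an optimizable objective plus an unobservable term, the *label entanglement*. They controlled this term through assumptions on the classifier being evaluated. In this paper, we ask how long such guarantees survive training when the assumptions are made only on the initial classifier. We consider models that can move each target output separately, and updates that reach a one-hot output in finitely many steps. At batch size $m$, the answer is $\Theta(\sqrt m)$ epochs. The entanglement then approaches chance level while the objective stays near zero, even from a perfect classifier and without label shift. This holds for every number of classes, Wasserstein order and dataset size. For projected stochastic gradient descent on a large balanced binary problem, we find the exact law. With output step $\eta$, the time constant is asymptotically $\sqrt m/(2\pi^{5/2}\eta^3)$ epochs. Under step decay, the labels are lost completely if and only if $\sum_t\eta_t^3=\infty$.

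## 1 Introduction

Classifiers often lose accuracy when the test distribution differs from the training distribution. Unsupervised domain adaptation (UDA) tries to recover this accuracy from unlabeled target inputs. A common approach matches source and target minibatches by optimal transport and pulls the matched outputs together.

Koç et al. (2025) analyzed this approach through the bound
$$\text{target risk}\ \le\ \text{Wasserstein regularized risk}+\text{label entanglement},$$
whose right-hand side they call the oracle bound. When label shift is small, their Close Conditionals assumption provides a classifier with a small oracle bound. Their Gradual Shift assumption limits the entanglement of any accurate source classifier that satisfies it. Both results concern a fixed classifier, and the analysis of the optimizer is left to future work. The natural improvement would assume these conditions only at initialization, and deduce that training keeps the entanglement small.

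There is a reason to expect this. For a good classifier and batch size $m$, only about a fraction $m^{-1/2}$ of the matches are wrong. A point needs many wrong matches to change its class, and correct matches undo them. If these events were independent, the labels would survive for a time growing like a high power of $m$.

In this paper, we show that the improvement holds for order $\sqrt m$ epochs and no longer (Theorem 3.1). When a batch forces a wrong match, optimal transport prefers a point that has already been displaced, so only the first wrong step is rare. In the binary case we compute the whole forgetting curve, with its constant and its dependence on the step sizes (Theorem 4.1). The time is polynomial in the inverse step size as well. These lower bounds hold although training starts at a global minimizer of the oracle bound and the objective remains small.

## 2 Related Work

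Target risk bounds based on a distance between marginals go back to Ben-David et al. (2010). Optimal transport versions motivate the algorithms of Courty et al. (2017) and Damodaran et al. (2018). It is known that alignment alone does not imply accuracy. Shu et al. (2018, Appendix E) showed that a high-capacity class contains bad minimizers of the matching objective, and Johansson et al. (2019) and Zhao et al. (2019) gave related counterexamples. Our model lies in the regime of Shu et al. Their argument shows that bad minimizers exist, whereas we show that the optimizer reaches comparably bad classifiers from a perfect one, and determine when. Zhao et al. also observed that long training can reduce accuracy. Their lower bound attributes this to label shift, and it vanishes in our main examples.

Fatras et al. (2021) pointed out that fluctuating class counts force minibatch transport to match different classes, and proposed unbalanced transport as a remedy. That observation is our starting point. Boïté et al. (2026) and Jeon (2026) quantify the error of the expected minibatch plan between fixed distributions. Chambolle and Hertrich (2026) study limit points of reflow with minibatch transport. To our knowledge, no earlier work determines the rate at which minibatch errors accumulate into target error.

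In the binary case our dynamics is a random walk with rank-dependent drift. The connection between such systems and the viscous Burgers equation is classical (Jourdain and Malrieu, 2008; Le Doussal, 2021). We also borrow the ideas of monotone difference schemes (Crandall and Majda, 1980), almost exponential hitting times (Aldous, 1982) and propagation of chaos (Sznitman, 1991). We prove the versions that we need.

**Notation.** The $K\ge2$ labels are the vertices $e_1,\dots,e_K$ of the probability simplex, in which classifiers take their values. The loss is $\ell(z,z')=\|z-z'\|_2/\sqrt2$, so $\ell\le1$ and distinct labels are at distance $1$. Wasserstein distances $W_\alpha$ are taken with respect to $\ell$. The source and target distributions are $p$ and $q$, with marginals $p_{\rm x},p_{\rm y},q_{\rm x},q_{\rm y}$, class probabilities $p_k>0$ and $q_k$, and risks $\epsilon_p,\epsilon_q$. Pushforwards are written $f\sharp p_{\rm x}$. The positive constants $c,C$ may change from line to line.

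## 3 Entanglement in Minibatch Alignment

We first recall the quantities that we follow during training.

**Definition 3.1** (Koç et al., 2025). The Wasserstein regularized risk, the label entanglement and the oracle bound are
$$\mathcal R(f)=\epsilon_p(f)+W_1(f\sharp p_{\rm x},f\sharp q_{\rm x}),$$
$$\mathcal E_{\rm y}(f)=\int W_1\big(p_{{\rm y}\mid f}(\cdot\mid\hat y),\,q_{{\rm y}\mid f}(\cdot\mid\hat y')\big)\,{\rm d}\gamma^\star(\hat y,\hat y'),\qquad \mathcal U(f)=\mathcal R(f)+\mathcal E_{\rm y}(f).$$
Here $p_{{\rm y}\mid f}$ and $q_{{\rm y}\mid f}$ are the laws of the label given the output, and $\gamma^\star$ is an optimal plan for the distance in $\mathcal R(f)$. Our results hold for every choice of $\gamma^\star$.

Call $f$ *fitted* if $\epsilon_p(f)=0$, and *perfect* if also $\epsilon_q(f)=0$. For fitted $f$ we have $f\sharp p_{\rm x}=p_{\rm y}$. The entanglement is then the expected distance between the true label of a target point and the label that $\gamma^\star$ attaches to its output. The triangle inequality gives the following special cases of the bounds of Koç et al.:
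$$|\mathcal E_{\rm y}(f)-\epsilon_q(f)|\le\mathcal R(f),\qquad W_1(p_{\rm y},q_{\rm y})\le\mathcal E_{\rm y}(f),\qquad \mathcal U(f)\le3\epsilon_q(f)+2W_1(p_{\rm y},q_{\rm y}).\tag{1}$$

### 3.1 Model and Optimizer Assumptions

The bounds of Koç et al. do not restrict the capacity of the model. We test their extension on the following high-capacity model.

**Assumption 3.1** (Free Outputs). The target $q$ is uniform on $N$ pairs $(x_i,y_i)$, whose inputs are distinct and lie outside the source support. The outputs $z_i=f(x_i)$ are separate parameters, which do not affect the source outputs. The initial classifier $f_0$ is fitted.

A linear model on orthonormal inputs is an example. Values outside the two supports play no role, and can be chosen to meet the surjectivity assumption of Koç et al.

**Definition 3.2** (Minibatch Alignment). Fix $1\le\alpha<\infty$, a batch size $m\ge2$ dividing $N$, and maps $T_1,\dots,T_K$ of the simplex to itself. Epoch $t$ turns $f_t$ into $f_{t+1}$ as follows.

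1. Partition the target points uniformly at random into batches of size $m$. For each batch, draw $m$ independent source labels from $p_{\rm y}$.
2. Match each batch to its labels so as to minimize the total cost $\ell^\alpha$, choosing uniformly among the optimal matchings.
3. Replace $z_i$ by $T_kz_i$ if point $i$ is matched to $e_k$. The source outputs stay fixed.

**Assumption 3.2** (Contraction). For some $\eta\in(0,1]$, we have $\ell(T_kz,e_k)\le(1-\eta)\ell(z,e_k)$ for all $k,z$.

**Assumption 3.3** (Saturation). For some integer $r\ge1$, we have $T_k^rz=e_k$ for all $k,z$.

**Example.** Let $T_k$ move $z$ towards $e_k$ by a distance $\eta$, stopping if it arrives. Both assumptions hold, with $r=\lceil1/\eta\rceil$. For $K=2$ the simplex is $[0,1]$ and $\ell(z,y)=|z-y|$. With $\alpha=1$, the procedure is then exactly projected stochastic gradient descent (SGD) on the minibatch version of $\mathcal R$, at learning rate $m\eta$. This remains true if the source outputs are trainable: their own loss pushes them outwards at least as strongly as the transport term pulls them inwards.

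A second example is the squared-cost step $z\mapsto z+\eta(e_k-z)$, followed by rounding to $e_k$ within a fixed positive tolerance.

### 3.2 Bounds Along the Trajectory

Let $\chi=1-\sum_kp_kq_k$. This is the risk of guessing a label from $p_{\rm y}$ without looking at the input.

**Theorem 3.1.** Suppose Assumptions 3.1 to 3.3 hold, and let $t_*=2r+\lceil\eta^{-1}\log m\rceil$. There are $c,C>0$, depending only on $(p_{\rm y},\alpha,\eta,r)$, such that for all $t\ge0$,
$$\mathbb E\,\mathcal U(f_t)\le C\Big(\mathcal U(f_0)+\frac t{\sqrt m}\Big),\tag{2}$$
and for all $t\ge t_*$,
$$\mathbb E\,\mathcal R(f_t)\le\frac C{\sqrt m},\qquad \big|\mathbb E\,\mathcal E_{\rm y}(f_t)-\chi\big|\le\Big(1-\sum_kq_k^2\Big)e^{-c(t-t_*)/\sqrt m}+\frac C{\sqrt m}.\tag{3}$$

*Proof Sketch.* After $t_*$ epochs, a typical batch has only $O(\sqrt m)$ outputs away from the vertices. With constant probability, its source labels contain a surplus of class $k$ large enough to capture all of them. A point that has left its vertex can therefore reach any class with constant probability. Any two points meet within $O(\sqrt m)$ epochs, after which the algorithm cannot distinguish them. The full proof is in Appendix B.1. ∎

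Inequality (2) carries the oracle bound through training. The next corollary shows that its growth rate cannot be improved.

**Corollary 3.1.** Suppose in addition that $p_{\rm y}=q_{\rm y}$ and $f_0$ is perfect. For $m\ge C$ and $t\ge C\log m$,
$$c\min\{1,t/\sqrt m\}\le\mathbb E\,\mathcal E_{\rm y}(f_t)\le C\min\{1,t/\sqrt m\}.$$

*Proof.* Here $\mathcal U(f_0)=0$, so (2) gives the upper bound. Since $\chi=1-\sum_kq_k^2$, (3) gives $\mathbb E\,\mathcal E_{\rm y}(f_t)\ge\chi(1-e^{-c(t-t_*)/\sqrt m})-C/\sqrt m$. The last term is absorbed in the stated range. ∎

This initial classifier has zero source risk and identical class-conditional output laws in the two domains. It satisfies Close Conditionals and Gradual Shift with arbitrarily small tolerances, so Lemma 4.4 and Theorem 4.1 of Koç et al. apply to it in their strongest form. No assumption on $f_0$ or on the label shift can prevent the loss of accuracy, because (3) holds for all of them.

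### 3.3 Effect of Saturation

Saturation erases the history of an output, which lets each point of a class take its turn at being displaced. It cannot be dropped from Theorem 3.1.

**Proposition 3.1.** Suppose Assumption 3.1 holds, $K=2$, $p_{\rm y}=q_{\rm y}=(\frac12,\frac12)$, and $f_0$ is perfect. Let $T_kz=z+\eta(e_k-z)$ with $0<\eta<1$. Then $\mathbb E\,\mathcal U(f_t)\le C\sqrt{\log(mt)/m}$ for all $t\ge1$, with an absolute constant $C$.

*Proof Sketch.* Outputs never return to a vertex. Displaced points accumulate and absorb the batch fluctuations, which protects the remaining points. See Appendix B.2. ∎

Thus the squared-cost step retains the labels for $e^{\Omega(m)}$ epochs in exact arithmetic, and for $\Theta(\sqrt m)$ epochs with any fixed rounding tolerance. The constants in Theorem 3.1 deteriorate quickly as $r$ grows, so that theorem leaves open whether small steps give exponential protection. We next show that for binary SGD they do not.

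## 4 Analysis of the Forgetting Time

All constants in this section are absolute. The batch size enters through
$$\beta=\beta_m=2(m-1)\binom{2m-2}{m-1}4^{-(m-1)},\qquad 1\le\beta_m\le m,\qquad \beta_m\sim2\sqrt{m/\pi}.$$

### 4.1 Assumptions

**Assumption 4.1** (Binary SGD). Assumption 3.1 holds with $K=2$, $p_{\rm y}=q_{\rm y}=(\frac12,\frac12)$ and $f_0$ perfect. In epoch $t$, each output moves by $\eta_t$ towards its matched label and is clipped to $[0,1]$.

**Assumption 4.2** (Step Decay). The number $1/\eta_0$ is an even integer larger than a suitable absolute constant, and $\eta_{t+1}\in\{\eta_t,\eta_t/2\}$. Each value $\eta$ is kept for at least $24\eta^{-2}\lceil\log_2(m/\eta)\rceil$ epochs.

Constant step sizes are included. We call a maximal period with constant step size a *phase*.

### 4.2 Population Dynamics

In a phase with step size $1/n$, identify the output $j/n$ with the site $j\in\{0,\dots,n\}$. Describe a law $\mu$ on the sites by its *profile*
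$$v_j=\mu\{0,\dots,j\}-\tfrac12\quad(0\le j<n),$$
with boundary values $v_{-1}=-\frac12$ and $v_n=\frac12$. Norms of profiles are taken over $0\le j<n$. The $W_1$ distance between output laws with profiles $u,v$ is $\|u-v\|_1/n$, and $p_{\rm y}$ has profile zero.

An optimal matching gives label $0$ to the $B\sim{\rm Bin}(m,\frac12)$ smallest outputs, breaking ties uniformly. Suppose the other members of a batch are drawn independently from $\mu$. A point at quantile $\frac12+v$ then receives label $1$ with probability
$$g(v)=\mathbb P\big({\rm Bin}(m-1,\tfrac12+v)\ge B\big).$$
A point at site $j$ therefore steps up with probability $\int_0^1g((1-s)v_{j-1}+sv_j)\,{\rm d}s$ and otherwise steps down, subject to clipping. The *population process* $Z_t$ follows this rule with $\mu$ equal to its own current law, starting from its true label.

Put $\Phi(v)=\int_0^v(2g-1)$. Counting the mass that crosses each edge shows that one epoch maps the profile $v$ to
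$$(\mathcal Sv)_j=\tfrac12(v_{j+1}+v_{j-1})-\tfrac12\big(\Phi(v_{j+1})-\Phi(v_{j-1})\big).\tag{4}$$
Since $g(-v)=1-g(v)$, this map preserves laws that are symmetric under $j\mapsto n-j$. Brouwer's theorem gives a symmetric fixed law $\mu^*$, with profile $v^*$ and transition matrix $P^*$. As $0<g<1$, the chain $P^*$ is an irreducible birth–death chain, and $\mu^*$ has full support. Write $\phi_j=\mu^*(j)P^*(j,j+1)$ for its flux across an edge.

**Lemma 4.1.** For all sufficiently large even $n$, uniformly in $m\ge2$ and $0\le j<n$,
$$\|v^*\|_1\le\frac{C\log n}\beta,\qquad \frac1{\phi_j}=\frac{2\beta n^2}{\pi^2}\Big(\sin^2\frac{\pi j}n+O\Big(\frac{\log n}n\Big)\Big).$$

*Proof Sketch.* For $w=\beta v^*$, stationarity is a discretization of $w'=w^2+\omega^2$ up to higher-order terms. The solution is a tangent function, and the boundary values force $\omega\approx\pi/n$. See Appendix B.3. ∎

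The flux is at least of order $1/(\beta n^2)$ on every edge, so there is no exponential barrier between the classes. The profile also settles quickly.

**Lemma 4.2.** Every profile $v$ satisfies $\|\mathcal S^tv-v^*\|_1\le2n\cdot2^{-\lfloor t/(6n^2)\rfloor}$.

*Proof Sketch.* The difference of two profiles evolves as the law of a walk killed at the boundary. Convexity of $\Phi$ makes its drift point outwards. See Appendix B.4. ∎

### 4.3 Effect of the Step Size

We can now compute the entanglement along the whole trajectory.

**Theorem 4.1.** Suppose Assumptions 4.1 and 4.2 hold, and put $\zeta=t^2m^{3/2}/(\eta_t\sqrt N)$. For all $m\ge2$ and $t\ge0$,
$$\mathbb E\,\mathcal E_{\rm y}(f_t)=\frac12\left(1-\exp\Big(-\frac{4\pi^2}{\beta_m}\sum_{s<t}\eta_s^3\Big)\right)+O\Big(\eta_0\log^3\frac1{\eta_0}+\zeta\Big).\tag{5}$$
The same formula holds for $\mathbb E\,\epsilon_q(f_t)$. Meanwhile,
$$\mathbb E\,\mathcal R(f_t)\le C\Big(\frac{\eta_t\log(1/\eta_t)}{\sqrt m}+\zeta\Big).\tag{6}$$

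*Proof Sketch.* By symmetry, a point forgets its label when its output first equals $\frac12$. Lemma 4.1 gives the mean of this hitting time. The mean is nearly the same from all typical sites, which makes the hitting time nearly exponential. See Appendix B.5. ∎

For a constant step size $\eta$, the time constant in (5) is
$$\tau=\frac{\beta_m}{4\pi^2\eta^3}\sim\frac{\sqrt m}{2\pi^{5/2}\eta^3}\qquad(m\to\infty).$$
At $m=64$ this is about $0.23/\eta^3$ epochs. A dataset of size polynomial in $m$ and $1/\eta$ makes $\zeta$ negligible on this time scale. We have not optimized the polynomial.

**Corollary 4.1.** Suppose in addition that $\eta_t\to0$. Then
$$\lim_{t\to\infty}\lim_{N\to\infty}\mathbb E\,\epsilon_q(f_t)=\tfrac12\quad\text{if and only if}\quad\sum_t\eta_t^3=\infty.$$
Otherwise the limit exists and is smaller than $\frac12$.

The proof is in Appendix B.6. By (1) and (6), the entanglement has the same limiting behaviour. For steps of order $t^{-a}$, the threshold is $a=1/3$. On the positive side, (5) shows that in the population limit the entanglement stays small for all time if $\eta_0$ and $\sum_t\eta_t^3/\sqrt m$ are small.

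## 5 Conclusion

Minibatch alignment can create entanglement in a classifier that starts with none. Under our assumptions, a small oracle bound at initialization protects the classifier for order $\sqrt m$ epochs, and this order is optimal. For binary SGD, the amount forgotten is determined by $\sum_t\eta_t^3/\beta_m$. A guarantee for longer training must therefore restrict the hypothesis class or the optimizer.

Our results concern free outputs and exact, balanced transport, and the sharp constant is proved only for two balanced classes. We do not claim that this mechanism explains any particular experiment with deep networks. Shared parameters, and the sharp dependence on the step size for $K\ge3$, remain open.

# Appendix

## A Coupling Properties

Constants here and in Appendix B.1 may depend on $(p_{\rm y},\alpha,\eta,r)$. For a set $A$ of target points, let $n_k(A)$ count its outputs that equal $e_k$. For a source batch, let $s=(s_k)$ be its label counts. Define
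$$D(A)=\sum_k\big|n_k(A)-|A|p_k\big|,\qquad D(s)=\sum_k|s_k-mp_k|.$$
By Cauchy–Schwarz, $\mathbb ED(s)\le\sqrt{Km}$. Let $D_t$ be the value of $D$ on the whole target set at time $t$. Since $\ell\le1$, we have $\mathcal R(f_t)\le D_t/N$.

**Lemma A.1.** In a batch $A$, every optimal matching assigns $e_k$ to exactly $\min\{n_k(A),s_k\}$ of the points at $e_k$. After the update, the value of $D$ on this batch is at most $2D(A)+2D(s)$.

*Proof.* If the first claim fails, a point at $e_k$ receives some $e_l\ne e_k$, while a point at some $z\ne e_k$ receives $e_k$. These two matches cost more than $1$. Exchanging them costs $\ell(z,e_l)^\alpha\le1$, a contradiction.

Since $T_ke_k=e_k$, the new counts satisfy $n_k'\ge\min\{n_k(A),s_k\}$. Also $\sum_kn_k'\le m$. Hence
$$\sum_k|n'_k-mp_k|\le2\sum_k(mp_k-n'_k)_+\le2D(A)+2D(s).\qquad∎$$

Let $L_t$ be the average cost $\ell^\alpha$ of the $N$ matches in epoch $t$. Call a match *far* if its distance is at least $\frac12$. The fraction of far matches is at most $2^\alpha L_t$.

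**Lemma A.2.** We have $\mathbb EL_t\le(1-\eta)^t\mathcal R(f_0)+C/\sqrt m$ for all $t$. Moreover, there is a constant $C_1$ with $\mathbb ED_t\le C_1N/\sqrt m$ for $t\ge t_*-r$.

*Proof.* Put $V_t=W_\alpha^\alpha(p_{\rm y},f_t\sharp q_{\rm x})$, so that $V_0\le\mathcal R(f_0)\le1$. Given $f_t$, give each point an independent provisional label, drawn from an optimal plan for $V_t$ conditionally on its output. These labels have expected average cost $V_t$.

In a random batch, the count of provisional label $k$ has mean $mp_k$. Its variance is at most $mp_k$, since sampling without replacement gives nonpositive covariances. The source count $s_k$ has the same mean and the same variance bound. We can therefore obtain a feasible matching by changing, in expectation, at most $\sqrt{Km}$ provisional labels. Each change costs at most $1$, so
$$\mathbb EL_t\le\mathbb EV_t+\sqrt{K/m}.$$
After the update, the same matches have average cost at most $(1-\eta)L_t$. The empirical law of their $N$ labels has expected total variation distance at most $\sqrt{K/N}$ from $p_{\rm y}$. Thus
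$$\mathbb EV_{t+1}\le(1-\eta)\mathbb EL_t+\sqrt{K/m}.$$
Iterating proves the first claim.

An output within distance less than $\frac12$ of $e_k$ remains so after applying $T_k$, and is then more than $\frac12$ from every other vertex. Hence a point with no far match in epochs $t-r,\dots,t-1$ receives the same label in all of them. By saturation, its output at time $t$ is the label it received in epoch $t-1$. It follows that
$$\mathbb ED_t\le2^{\alpha+1}N\sum_{s=t-r}^{t-1}\mathbb EL_s+\sqrt{KN}.$$
For $t\ge t_*-r$, all these indices satisfy $(1-\eta)^s\le1/m$. This proves the second claim. ∎

**Lemma A.3.** For every $b>0$ there are $b',\theta,m_0>0$ such that the following holds for $m\ge m_0$. Suppose $D_t\le bN/\sqrt m$. Fix two points $i,i'$ and a label $e_k$. Let $\nu$ count those of the two points that sit at vertices other than $e_k$, and suppose $\nu\le1$. Given $f_t$, with probability at least $\theta m^{-\nu/2}$, both points receive $e_k$ and $D_{t+1}\le b'N/\sqrt m$.

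*Proof.* A uniform $m$-subset $A$ satisfies $\mathbb ED(A)\le(m/N)D_t+\sqrt{Km}\le(b+\sqrt K)\sqrt m$. The batch containing a given point can be obtained from such a subset by replacing at most one member, which changes $D$ by at most $2$.

Call the one or two batches containing $i,i'$ *special*, and put $b_1=6(b+\sqrt K+2)$. By Markov's inequality, with probability at least $\frac12$, each special batch has $D(A)\le b_1\sqrt m$ and the sum of $D(A)$ over all batches is at most $b_1N/\sqrt m$. Fix such a partition.

In each special batch, require that
$$-(b_1+2)\sqrt m\le s_l-mp_l\le-(b_1+1)\sqrt m\qquad\text{for all }l\ne k.$$
These $K-1$ multinomial coordinates have a nondegenerate Gaussian limit, because all class probabilities are positive. The requirement therefore has probability bounded below for $m\ge m_0$. It implies $D(s)\le2K(b_1+2)\sqrt m$. Independently, with probability at least $\frac12$, the values $D(s)$ of the other batches sum to at most $2\sqrt KN/\sqrt m$. On these events, summing Lemma A.1 over the batches and using $N\ge m$ gives $D_{t+1}\le b'N/\sqrt m$.

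In a special batch we have $s_l\le n_l(A)-\sqrt m$ for each $l\ne k$. By Lemma A.1, every label $e_l$ with $l\neq k$ goes to a point at $e_l$, and all remaining points receive $e_k$. By symmetry among equal outputs, a given point at $e_l$ receives $e_k$ with probability $1-s_l/n_l(A)\ge m^{-1/2}$. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

**Upper bound.** A point whose initial loss is below $\frac12$ receives its true label until its first far match, and its loss does not increase before then. Any other point has loss at most $1$, which is at most twice its initial loss. By Lemma A.2,
$$\mathbb E\,\epsilon_q(f_t)\le2\epsilon_q(f_0)+2^\alpha\sum_{s<t}\mathbb EL_s\le2\epsilon_q(f_0)+C\mathcal R(f_0)+Ct/\sqrt m.$$
By (1), each of $\epsilon_q(f_0)$, $\mathcal R(f_0)$ and $W_1(p_{\rm y},q_{\rm y})$ is at most $\mathcal U(f_0)$. The last inequality in (1) now gives (2). The first part of (3) follows from Lemma A.2 and $\mathcal R(f_t)\le D_t/N$.

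**Meeting of two points.** Fix $i\ne i'$, and let $\sigma(t)$ be the probability that their outputs differ at all times up to $t$.

Suppose $D_t\le4C_1N/\sqrt m$. Choose $e_k=z_{i'}$ if this output is a vertex, and any label otherwise. Then $\nu\le1$. After receiving $e_k$, a point is within $1-\eta$ of it, so it is not at another vertex. We can thus apply Lemma A.3 for $r$ successive epochs, with $\nu=0$ after the first. Both outputs equal $e_k$ at time $t+r$ with probability at least $\theta'/\sqrt m$, for a constant $\theta'>0$. The same conclusion holds for the bounded values of $m$ not covered by the lemma. Indeed, with probability at least $p_k^{2mr}$, all labels drawn for the two points' batches in these epochs equal $e_k$.

For $t\ge t_*-r$, the condition on $D_t$ fails with probability at most $\frac14$. Hence
$$\sigma(t+r)\le\sigma(t)-\frac{\theta'}{\sqrt m}\Big(\sigma(t)-\frac14\Big).$$
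While $\sigma\ge\frac12$, each such step multiplies $\sigma$ by at most $1-\theta'/(2\sqrt m)$. Consequently,
$$\sigma(t)\le\max\{\tfrac12,\ e^{-c(t-t_*)/\sqrt m}\}\qquad(t\ge t_*).$$
In particular, there is an integer $T\le C\sqrt m$ with $\sigma(T)\le\frac12$ from every initial state. The Markov property gives $\sigma(t)\le2^{-\lfloor t/T\rfloor}\le2^{-t/(2T)}$ for $t\ge T$. For $t<T$ we have $\frac12\le2^{-t/T}$. After decreasing $c$, we obtain
$$\sigma(t)\le e^{-c(t-t_*)/\sqrt m}\qquad(t\ge t_*).\tag{7}$$

**Loss of the labels.** At time $t$, put $\Lambda=N^{-2}\sum_{i,i'}\ell(z_{i'},y_i)$. The map $z\mapsto\sum_kq_k\ell(z,e_k)$ is $1$-Lipschitz, so $|\Lambda-\chi|\le\mathcal R(f_t)$. Moreover,
$$\epsilon_q(f_t)-\Lambda=\frac1{2N^2}\sum_{i,i'}\big[\ell(z_i,y_i)+\ell(z_{i'},y_{i'})-\ell(z_{i'},y_i)-\ell(z_i,y_{i'})\big].$$
Each bracket has absolute value at most $2$, vanishes if $y_i=y_{i'}$, and changes sign when the two outputs are exchanged. The dynamics commutes with permutations of the points. Once two outputs have met, their futures are therefore exchangeable, and the bracket has conditional mean zero. By (7),
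$$|\mathbb E(\epsilon_q(f_t)-\Lambda)|\le\Big(1-\sum_kq_k^2\Big)e^{-c(t-t_*)/\sqrt m}.$$
Together with (1) and the bound on $\mathbb E\,\mathcal R(f_t)$, this proves (3). ∎

### B.2 Proof of Proposition 3.1

We use the inequality of Hoeffding (1963): a sum of $k$ independent Bernoulli variables exceeds its mean by $x\ge0$ with probability at most $e^{-2x^2/k}$, and likewise for the lower tail. The same bounds hold for sampling without replacement.

Let $u_t$ be the fraction of target outputs equal to $0$. No output moves to $0$ from elsewhere, so all these points are correctly classified. Fix $\delta\in(0,\frac12)$ and put $\bar u=\lfloor N(\frac12-\delta)\rfloor/N$. Mark $N\min\{u_t,\bar u\}$ of the points at $0$.

If a batch has $X$ marked points and $B$ source labels equal to $0$, then at least $\min\{X,B\}$ of its points stay at $0$, by Lemma A.1. Summing over the batches gives
$$\mathbb E\min\{u_{t+1},\bar u\}\ge\mathbb E\min\{u_t,\bar u\}-\mathbb P(X>B).$$
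Comparing $X$ and $B$ with $m(1-\delta)/2$ shows that $\mathbb P(X>B)\le2e^{-m\delta^2/2}$. Thus $\mathbb Eu_t\ge\frac12-\delta-1/N-2te^{-m\delta^2/2}$, and the same holds at the vertex $1$.

Take $\delta^2=2\log(mt)/m$; the claim is trivial if this gives $\delta\ge\frac12$. Then $\mathbb E\,\epsilon_q(f_t)\le2\delta+6/m$, and (1) completes the proof. ∎

### B.3 Proof of Lemma 4.1

**Properties of $\Phi$.** The function $\Phi$ is even, with $\Phi(0)=0$ and $|\Phi'|<1$. Let $b(k)=\mathbb P(B=k)$ and $X_j\sim{\rm Bin}(j,\frac12+v)$. Differentiation gives
$$\Phi''(v)=2(m-1)\,\mathbb E\,b(X_{m-2}+1),$$
$$\Phi'''(v)=2(m-1)(m-2)\,\mathbb E\big[b(X_{m-3}+2)-b(X_{m-3}+1)\big],$$
where $\Phi'''=0$ if $m=2$. Vandermonde's identity gives $\Phi''(0)=\beta$. Pairing the values $k$ and $m-3-k$ of $X_{m-3}$ shows that $\Phi'''\le0$ for $v\ge0$. Fourier inversion gives $|b(k+1)-b(k)|\le\int_{-\pi}^\pi|x|\cos^m(x/2)\,{\rm d}x\le C/m$. Hence
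$$0<\Phi''\le\Phi''(0)=\beta,\qquad|\Phi'''|\le C\beta^2.\tag{8}$$
Put $\Psi(w)=\beta\Phi(w/\beta)$ for $|w|\le\beta/2$. When $|w|$ is bounded by an absolute constant, (8) gives, uniformly in $m$,
$$cw^2\le2\Psi(w)\le w^2,\qquad2\Psi(w)=w^2(1+O(|w|)).\tag{9}$$

**The stationary equation.** Put $w_j=\beta v_j^*$ and $h=n/2$. The sequence $w_j$ is increasing, and $w_{n-1-j}=-w_j$. By (4), the quantity $w_j-w_{j-1}-\Psi(w_j)-\Psi(w_{j-1})$ does not depend on $j\in\{0,\dots,n\}$. At $j=h$ it equals $2(w_h-\Psi(w_h))>0$. Denote it by $\omega^2$, with $\omega>0$. Since $\phi_j=\int_{v^*_{j-1}}^{v^*_j}g$, we obtain
$$w_j-w_{j-1}=\Psi(w_j)+\Psi(w_{j-1})+\omega^2,\qquad2\beta\phi_j=2\Psi(w_j)+\omega^2.\tag{10}$$
For $v\ge0$, Hoeffding's inequality applied to $X_{m-1}+(m-B)$ gives $1-g(v)\le e^{-mv^2}$. Taking $j=n$ in the first identity of (10),
$$w_{n-1}\le w_n-\Psi(w_n)=2\beta\int_0^{1/2}(1-g)\le C.$$
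Thus $|w_j|\le C$ for $0\le j<n$, and $\omega^2\le w_h-w_{h-1}\le C$. In particular, (9) applies to all these $w_j$.

**Angles.** For $0\le j<n$, define
$$\rho_j=\sqrt{w_j^2+\omega^2},\qquad\vartheta_j=\arctan(w_j/\omega),\qquad d_j=\min\{j+1,n-j\}.$$
Fix $1\le j<n$ and let $\rho=\max\{\rho_{j-1},\rho_j\}$. By (9) and (10), $c\rho^2\le w_j-w_{j-1}\le\rho^2$. So $\sqrt{w^2+\omega^2}$ lies in $[\rho-\rho^2,\rho]$ for $w\in[w_{j-1},w_j]$. Since $\vartheta_j-\vartheta_{j-1}=\omega\int_{w_{j-1}}^{w_j}(w^2+\omega^2)^{-1}{\rm d}w$, we get
$$\vartheta_j-\vartheta_{j-1}\ge c\omega\ \text{ always},\qquad\vartheta_j-\vartheta_{j-1}=\omega(1+O(\rho))\ \text{ if }\rho\le\tfrac12.\tag{11}$$
Summing the first bound gives $\omega\le C/n$. Also $\pi/2-\vartheta_{n-1}\ge\cos\vartheta_{n-1}=\omega/\rho_{n-1}\ge c\omega$. By (11) and symmetry, $\pi/2-|\vartheta_j|\ge c\omega d_j$. Therefore
$$\rho_j=\omega/\cos\vartheta_j\le C/d_j,\tag{12}$$
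which proves the bound on $\|v^*\|_1$.

**The boundary.** By (12), there is an absolute integer $j_0$ such that $\rho_j\le\frac12$ whenever $d_j\ge j_0$. The function $w-\Psi(w)$ is increasing, and is at least $w/2$ on $[0,\frac12]$. For $j>h$, (10) therefore gives
$$2w_{j-1}\ge w_{j-1}+\Psi(w_{j-1})=w_j-\Psi(w_j)-\omega^2\ge\tfrac12\min\{w_j,\tfrac12\}-\omega^2.$$
Apply this $j_0$ times, starting from $w_n=\beta/2\ge\frac12$. For large $n$ it yields $w_{n-j_0}\ge c$. Hence $\vartheta_j=\pi/2-O(\omega)$ for $j\ge n-j_0$, and symmetrically at the other end.

Summing the second estimate in (11) over the remaining indices, with (12), gives $\vartheta_j=-\pi/2+\omega(j+O(\log n))$ for all $j$. At $j=n-j_0$ this reads $\pi=\omega(n+O(\log n))$. Thus
$$\omega=\frac\pi n\Big(1+O\Big(\frac{\log n}n\Big)\Big),\qquad\vartheta_j=-\frac\pi2+\frac{\pi j}n+O\Big(\frac{\log n}n\Big).$$
Finally, (9) and (10) give
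$$\frac1{\phi_j}=\frac{2\beta}{\rho_j^2}(1+O(\rho_j))=\frac{2\beta}{\omega^2}\big(\cos^2\vartheta_j+O(\omega)\big).$$
Substituting the estimates for $\omega$ and $\vartheta_j$ proves the lemma. ∎

### B.4 Proof of Lemma 4.2

For profiles $u,v$, put $\Delta=u-v$ and $a_j=\int_0^1\Phi'((1-s)v_j+su_j)\,{\rm d}s\in(-1,1)$. By (4),
$$(\mathcal Su-\mathcal Sv)_j=\frac{1+a_{j-1}}2\Delta_{j-1}+\frac{1-a_{j+1}}2\Delta_{j+1},\qquad\Delta_{-1}=\Delta_n=0.\tag{13}$$
This is the forward equation of a walk with steps $\pm1$ and drift $a_j$, killed on reaching $-1$ or $n$. In particular, $\mathcal S$ preserves order and does not increase $\ell^1$ distances.

Let $u(t)$ evolve from the largest profile $u(0)\equiv\frac12$. Then $u(t)\ge v^*$, and $u(t)$ is nonincreasing in $t$. Apply (13) to $u(t)$ and $v^*$. By convexity of $\Phi$, the drift $a_j(t)$ is nondecreasing in $j$ and nonincreasing in $t$, and $a_{n-1}(t)\ge0$. Thus $x_t=\min\{j\ge0:a_j(t)\ge0\}$ is nondecreasing, lies in $[0,n-1]$, and satisfies $a_j(t)(j-x_t)\ge0$.

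While the walk $J$ is alive,
$$\mathbb E\big[(J_{t+1}-x_{t+1})^2-(J_t-x_t)^2\mid J_t\big]\ge1-2n(x_{t+1}-x_t).$$
The squares are at most $n^2$, and the increments of $x_t$ sum to at most $n$. The expected remaining lifetime is therefore at most $3n^2$, from any site and time. By Markov's inequality, $\|u(t)-v^*\|_1$ is at least halved every $6n^2$ steps. Its initial value is at most $n$. The smallest profile obeys the same bound by symmetry, and every other profile stays between these two. ∎

### B.5 Proof of Theorem 4.1

**Step 1: the output law.** Consider a phase of the population process with step size $1/n$. Restart the clock at its beginning, and for the analysis prolong it forever. Put $t_0=24n^2\lceil\log_2(mn)\rceil$. Lemma 4.2 gives
$$\sum_{t\ge t_0}\|v(t)-v^*\|_1\le\frac{24}{mn}.\tag{14}$$
In the first phase, $v(0)=0$. In a later phase, Assumption 4.2 lets us apply (14) and Lemma 4.1 at the end of the preceding phase. Refining the lattice doubles the norm of a profile, so $\|v(0)\|_1\le C\log n/\beta$. By (13), $\|v(t)\|_1\le\|v(0)\|_1+2\|v^*\|_1$. The $W_1$ distance $M_t$ from the output law to $p_{\rm y}$ therefore satisfies, for all $t$,
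$$\frac1n\,\mathbb E\min\{Z_t,n-Z_t\}\le M_t=\frac{\|v(t)\|_1}n\le\frac{C\log n}{\beta n}.\tag{15}$$

Let $H$ be the time of the first visit to the output $\frac12$, counting visits from any fixed time no later than the start of this phase. Put $G(t)=\mathbb P(H>t)$ and $\tau=\beta n^3/(4\pi^2)$. In the next two steps we show that, uniformly in $t\ge0$,
$$G(t)=G(0)e^{-t/\tau}+O(\log^3n/n).\tag{16}$$

**Step 2: times up to $t_0$.** Let $h=n/2$ and $I=\{j:|j-h|<n/4\}$. Profiles are monotone, so $|v_j|\le\|v\|_1/d_j$. By (8) and (15), the drift of $Z$ on $I$ has absolute value at most $C\log n/n$, and
$$\mathbb P(Z_t\in I)\le C\log n/(\beta n).$$
Start the process from $h$ at any time. Let $\xi$ be the smaller of $n^2$ and the number of steps needed to leave $I$. Each step before $\xi$ increases $(Z-h)^2$ by at most $C\log n$ in conditional expectation. Hence
$$\frac{n^2}{16}\,\mathbb P(\xi<n^2)\le C\log n\cdot\mathbb E\xi,\qquad n^2\,\mathbb P(\xi=n^2)\le\mathbb E\xi,$$
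so $\mathbb E\xi\ge cn^2/\log n$. The strong Markov property at $H$ gives
$$(G(0)-G(t_0))\frac{cn^2}{\log n}\le\sum_{t=0}^{t_0+n^2}\mathbb P(Z_t\in I)\le\frac{Ct_0\log n}{\beta n}.$$
Since $\log(mn)/\beta\le C\log n$, we get $G(0)-G(t_0)=O(\log^3n/n)$ and $t_0/\tau=O(\log n/n)$. This proves (16) for $t\le t_0$.

**Step 3: later times.** By (8), changing the profile from $v$ to $u$ changes each transition probability by at most $\beta\|u-v\|_\infty$. Let $Z^*$ agree with $Z$ up to time $t_0$ and follow $P^*$ afterwards. By (14), the two can be coupled to agree forever, except with probability $O(1/n)$. Define $H^*$ and $G^*$ from $Z^*$.

For a birth–death chain, the mean time to go from $i$ to $i+1$ is $\mu^*\{0,\dots,i\}/\phi_i$. The mean time to reach $h$ from $j<h$ is therefore
$$\Theta(j)=\sum_{i=j}^{h-1}\frac{1/2+v_i^*}{\phi_i}.$$
Use Lemma 4.1, the estimate $\sum_{i<h}\sin^2(\pi i/n)=n/4+O(1)$, and symmetry. For every site $j$ they give
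$$\Theta(j)=\tau\Big(1+O\Big(\frac{\log n+\min\{j,n-j\}}n\Big)\Big).$$
For $t\ge t_0$, put $F(t)=\sum_{s\ge t}G^*(s)$. By the Markov property, (15) and the coupling,
$$F(t)=\mathbb E\big[\Theta(Z_t^*)\mathbf 1\{H^*>t\}\big]=\tau\big(G^*(t)+O(\log n/n)\big).$$
It follows that $F(t+1)=F(t)-G^*(t)=(1-1/\tau)F(t)+O(\log n/n)$. Iterating and dividing by $\tau$,
$$G^*(t)=(1-1/\tau)^{t-t_0}G^*(t_0)+O(\log n/n).$$
Since $(1-1/\tau)^s=e^{-s/\tau}+O(1/\tau)$ uniformly in $s\ge0$, this and Step 2 prove (16).

**Step 4: the population risk.** Return to the original clock, and count visits from time $0$. Apply (16) to the successive phases. The value of $n$ doubles each time, so the errors are summable:
$$G(t)=\exp\Big(-\frac{4\pi^2}\beta\sum_{s<t}\eta_s^3\Big)+O\Big(\eta_0\log^3\frac1{\eta_0}\Big).\tag{17}$$
The population law is symmetric at all times, so its transitions commute with reflection. After visiting $\frac12$, the output has a symmetric conditional law, and its expected loss is $\frac12$ for either label. Before that visit it stays on the side of its true label, and its loss is its distance to the nearest endpoint. By (15), the population risk is
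$$\tfrac12(1-G(t))+O(M_t).\tag{18}$$

**Step 5: finite datasets.** We may assume $t\ge1$ and $\zeta\le1$. Let $v^N(s)$ be the profile of the $N$ outputs at time $s$. Given $f_s$, the fraction of outputs at or below a given site after the epoch is an average of $N/m$ variables in $[0,1]$, one for each batch.

Drawing two batches with replacement would change their joint law by at most $2m^2/N$ in total variation. It would also make the two variables independent, with the mean prescribed by $\mathcal Sv^N(s)$. The mean squared deviation of the average from this value is therefore at most $m/N+Cm^2/N$. So each epoch contributes an expected $W_1$ error of at most $Cm/\sqrt N$. By (13) these errors are not amplified, and
$$\mathbb E\,\eta_s\|v^N(s)-v(s)\|_1\le Csm/\sqrt N.\tag{19}$$
Together with (15), this proves (6).

Now follow a uniformly chosen target point. Given $f_s$ and this point, the law of its batch companions is within $m^2/N$ in total variation of independent draws from the empirical law. Its transition probabilities thus differ from those of the population process at the same site by at most $m^2/N+\beta\|v^N(s)-v(s)\|_1$. By (19), the two trajectories can be coupled to agree up to time $t$, except with probability at most
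$$\frac{tm^2}N+\frac{Ct^2\beta m}{\eta_t\sqrt N}\le C\zeta.$$
Equations (15), (17) and (18) now give the formula for $\mathbb E\,\epsilon_q(f_t)$. Formula (5) follows from (1) and (6). ∎

### B.6 Proof of Corollary 4.1

By Step 5, the limit in $N$ is the population risk. Since $M_t\to0$, (18) shows that this risk tends to $\frac12\mathbb P(H<\infty)$, with visits counted from time $0$.

Let phase $k$ start at time $t_k$ and have step size $1/n_k$. By (15), the output at time $t_k$ equals $\frac12$ with probability at most $2M_{t_k}$. Apply (16) to all phases from $k$ on, counting visits from $t_k$. The probability of never visiting $\frac12$ from time $t_k$ on is
$$\exp\Big(-\frac{4\pi^2}\beta\sum_{s\ge t_k}\eta_s^3\Big)+O\Big(\frac{\log^3n_k}{n_k}\Big).\tag{20}$$
If the series diverges, then (20) tends to zero as $k\to\infty$. It bounds $\mathbb P(H=\infty)$ from above, so the risk tends to $\frac12$.

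If the series converges, then (20) tends to one. Equation (10) at $j=0$ gives $\mu^*(0)\ge\Phi(\frac12)>0$ on every lattice. By (14), the probability that the output equals $0$ at time $t_k$ is bounded away from zero for large $k$. Hence, for some $k$, a point at $0$ at time $t_k$ has positive probability of never visiting $\frac12$ afterwards. A point starting at $0$ also has positive probability of staying there until $t_k$, because $g<1$. The Markov property gives $\mathbb P(H=\infty)>0$, so the limiting risk is smaller than $\frac12$. ∎
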